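# The Exact Qubit Cost of Distributed Correlation Estimation and Least-Square Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum counting lets two parties estimate the correlation $\rho$ of their data with quadratically less communication than classical protocols need. We determine the exact leading constant of this advantage. With $k$ qubits of interactive communication, the optimal root-mean-square error is $(\frac{\pi^2}{4\ln2}+o(1))\frac{1-\rho^2}{k}$. More generally, least-square fitting of $M$ attributes to relative error $\epsilon$ costs $(\frac{\pi j_M}{2\ln 2}+o(1))/\epsilon$ qubits, where $j_M$ is the first positive zero of the Bessel function $J_{M/2-1}$. The lower bound allows unlimited prior entanglement, and the matching protocol needs none. Its building block is an oscillator whose position is hidden from one party, and whose momentum is hidden from the other, as well as quantum mechanics permits.

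---

When the attributes and labels of a training set are stored on different machines, fitting a linear model amounts to estimating correlations between them. The classical cost of one correlation is known precisely. Hadar, Liu, Polyanskiy and Shayevitz [1] proved that, with unlimited samples, a standard error $\epsilon$ takes $(1+o(1))/(2\epsilon^2\ln2)$ bits. Tang *et al.* [2] went below this limit with distributed quantum counting, which uses $O(\log N/\epsilon)$ qubits on $N$ data points, and built a least-square solver on it.

The exponent of $\epsilon$ cannot be improved. An $\Omega(1/\epsilon)$ bound follows from Razborov's method [3], and bounds matching up to logarithms have been given for real vectors [4]. For total symmetric functions, shared entanglement removes the $\log N$ overhead of distributed query algorithms [5]. Other regression protocols return a quantum state in place of the parameters [6]. None of these works gives the quantum counterpart of the constant in Ref. [1]. How much precision does one qubit buy, and does prior entanglement change the answer?

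Here we answer both questions, for a correlation and for any fixed number of regression coefficients (Table I). Prior entanglement, which doubles the classical capacity of a qubit, makes no difference to leading order.

**Table I.** Communication needed for worst-case standard error $\epsilon\to0$. The last column is necessary and sufficient up to a factor $1+o(1)$ when $N\epsilon^2\to\infty$ and $\log N=o(1/\epsilon)$. In the last row, Ref. [2] bounds the error of each coefficient in terms of a condition number $\kappa$, while we bound the relative error of the whole fit, Eq. (6).

| Problem | Quantum counting [2] | Optimal number of qubits |
|---|---|---|
| Correlation | $O(\log N/\epsilon)$ | $\pi^2/(4\epsilon\ln2)\approx3.560/\epsilon$ |
| Relative Hamming distance | $O(\log N/\epsilon)$ | $\pi^2/(8\epsilon\ln2)\approx1.780/\epsilon$ |
| Least-square fitting | $O(M\kappa\log N/\epsilon)$ | $\pi j_M/(2\epsilon\ln2)$ |

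***Estimating correlation.*** Alice holds a real $N\times M$ matrix $\mathbf X$ of rank $M$, and Bob holds a nonzero $\mathbf y\in\mathbb R^N$. Their correlation vector is
$$\rho=Q^T\mathbf y/|\mathbf y|,\qquad Q=\mathbf X(\mathbf X^T\mathbf X)^{-1/2}.$$
It lies in the unit ball of $\mathbb R^M$. For $M=1$ and centered data it is Pearson's coefficient.

A *$k$-qubit protocol* exchanges at most $k$ qubits in total, in any number of rounds, on a schedule fixed in advance. Local operations are unrestricted, and Alice outputs an estimate $\hat\rho$. Put
$$c_M=\frac{\pi j_M}{2\ln2},\qquad \Sigma_\rho=(1-|\rho|^2)(I-\rho\rho^T),\qquad w=\frac{4\ln 2}{\pi}.$$

**Theorem 1.** *Fix $M$ and let $k\to\infty$.*

*(a) If $\log N=o(k)$, there are $k$-qubit protocols without prior entanglement or shared randomness such that, uniformly over all data,*
$$k^2\,\mathbb E(\hat\rho-\rho)(\hat\rho-\rho)^T=\frac{c_M^2}{M}\Sigma_\rho+o(1).\tag{1}$$

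*(b) Let $N/k^2\to\infty$, and let $\mathcal O$ be a nonempty open subset of the open unit ball. All $k$-qubit protocols, with any prior entanglement, satisfy*
$$\liminf_{k\to\infty}\ k^2\sup_{\text{data}:\ \rho\in\mathcal O}\mathbb E(\hat\rho-\rho)^T\Sigma_\rho^{-1}(\hat\rho-\rho)\ge c_M^2.\tag{2}$$
*For $M=1$ this holds already for $\pm1$ data. It also holds, for every $N$, when $\rho$ is the population correlation of iid standardized Gaussian rows or, for $M=1$, of iid unbiased signs.*

Since $j_1=\pi/2$, the optimal error for one correlation is
$$\frac{\pi^2}{4\ln2}\cdot\frac{1-\rho^2}{k}+o(1/k).\tag{3}$$
This also solves the model of Ref. [1] with quantum messages, both locally and globally: apply (a) to the first $k^3$ samples.

We outline the argument here and give full proofs in the supplementary materials (SM). Entropies are in nats.

For the lower bound, the factorization-norm argument of Linial and Shraibman [7] shows that every output probability extends to complex $|\rho|<1$, with modulus at most $2^k$. In Fisher's coordinate $\zeta=\operatorname{artanh}\rho$, this disc is a strip of half-width $\pi/4$. The probability therefore grows at most like $e^{wk|\operatorname{Im}\zeta|}$, as if it had bandwidth $wk$. A bandwidth limit forces a minimal variance, as in the $\pi$-corrected Heisenberg limit of metrology [8,9].

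For the upper bound, we run about $\sqrt k$ copies of quantum counting with a weak phase oracle $e^{i\theta xy}$, a Grover operator of the kind studied in Ref. [10]. The Grover reflections then cost almost nothing.

The oracle is realized as a geometric phase, as in ion-trap gates [11]. An oscillator $C$ travels back and forth. Alice displaces its position in proportion to $x$, and Bob displaces its momentum in proportion to $y$, so that it traces a rectangle of signed area $\theta xy$. The oscillator is entangled with registers $A$ and $B$ that stay with Alice and Bob. Following Touchette [12], we compress each transmission by state redistribution [13], at the rate
$$\tfrac12\big[I(X;BC|Y)+I(Y;AC|X)\big].\tag{4}$$
The main new ingredient is a state of $ABC$ for which *both* informations are at most $\pi/2$ times the conditional variance of the relevant displacement. The oracle then costs $\frac\pi2\theta(1-\rho^2)$ nats per copy, which attains the bandwidth $wk$.

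***Estimating the Hamming distance.*** Two strings at distance $d=\delta N$, written as signs, have $\rho=1-2\delta$. By Eq. (3), the optimal standard error for $\delta$ is
$$\frac{\pi^2}{2\ln2}\cdot\frac{\delta(1-\delta)}k+o(1/k).$$

The same argument gives the exact cost at any fixed confidence. Let $\Lambda(c)$ be the largest fraction of $\int|\hat f|^2$ that lies in $[-c,c]$, over functions $f$ supported in $[-1,1]$. This is the top prolate spheroidal eigenvalue, which increases continuously and strictly from $0$ to $1$ [14].

**Corollary 2.** *Fix $0<\beta<1$. For $M=1$ and $N$ as in Table I, guaranteeing $|\hat\rho-\rho|\le\epsilon$ with probability $\beta$, on all real or on all $\pm1$ data, takes*
$$(1+o(1))\frac{\pi\,\Lambda^{-1}(\beta)}{2\epsilon\ln2}\tag{5}$$
*qubits, with or without prior entanglement.*

***Least-square fitting.*** Take $|\mathbf y|$ to be public. The least-square solution is $\lambda=|\mathbf y|(\mathbf X^T\mathbf X)^{-1/2}\rho$, so Alice can convert locally between estimates of $\lambda$ and of $\rho$. The excess squared loss of her estimate is $|\mathbf X(\hat\lambda-\lambda)|^2=|\mathbf y|^2|\hat\rho-\rho|^2$. Since $\Sigma_\rho\le I$, with equality at $\rho=0$, Theorem 1 shows that the guarantee
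$$\mathbb E|\mathbf X(\hat\lambda-\lambda)|^2\le\epsilon^2|\mathbf y|^2\tag{6}$$
costs exactly $(c_M+o(1))/\epsilon$ qubits. Here $c_2\approx5.450$, $c_3\approx7.119$, and $c_M\sim\pi M/(4\ln2)$ for large $M$.

All coefficients are read from one Fourier measurement, as in quantum gradient estimation [15]. Estimating them one at a time with the optimal scalar protocol would cost $c_1M^{3/2}/\epsilon$.

***Conclusion and Outlook.*** We have determined the quantum communication cost of correlation estimation, Hamming-distance estimation and least-square fitting up to a factor $1+o(1)$. The results are asymptotic, hold for fixed $M$, and do not bound local computation. Running the protocol once per class also supplies the statistics needed by the softmax classifier of Ref. [2]. We do not know the optimal constant for that task.

## Supplementary Materials

### I. The lower bound

Let the rows be iid centered Gaussian, with $\mathbb E\,xx^T=I$, $\mathbb E\,y^2=1$ and $\mathbb E\,xy=\rho$. For $M=1$ they may instead be unbiased signs. Fix a $k$-qubit protocol, and let $F(\rho)$ be the expectation of a complex function of its output that is bounded by $1$ in modulus.

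**Lemma 3.** *Let $c\perp v$, $|c|<1$ and $|v|=1$. Then $\zeta\mapsto F\big(c+\sqrt{1-|c|^2}\tanh(\zeta)\,v\big)$ extends holomorphically to $|\operatorname{Im}\zeta|<\pi/4$, with modulus at most $e^{wk|\operatorname{Im}\zeta|}$.*

*Proof.* In each row write $y=c\cdot x+\sqrt{1-|c|^2}\,y'$. The pair $(v\cdot x,y')$ is standardized, has correlation $\tanh\zeta$, and is independent of the components of $x$ orthogonal to $v$. Conditioning on those components reduces the claim to $M=1$.

We now repeat the argument of Ref. [7], because its constant matters. Purify the protocol, with initial shared state $|\Xi\rangle$. Its final state is $\sum_{m\in\{0,1\}^k}(A_m\otimes B_m)|\Xi\rangle$. Here $A_m$ is a product of Alice's unitaries, a bra $\langle m_i|$ for each qubit she sends, and a ket $|m_i\rangle$ for each qubit she receives. If she sends $k_A$ qubits, then
$$\sum_mA_mA_m^\dagger=2^{k_A}I,\qquad\sum_mA_m^\dagger A_m=2^{k-k_A}I.$$
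Bob's operators obey the same identities with the exponents exchanged.

The expectation of an operator $Z$ of Alice with $\|Z\|\le1$ is the inner product of the two vectors
$$\big(A_{m'}^\dagger Z^\dagger A_m|\Xi\rangle\big)_{m,m'}\quad\text{and}\quad\big(B_m^\dagger B_{m'}|\Xi\rangle\big)_{m,m'}.$$
Each depends on one party's data only and has squared norm at most $2^k$. Let $\Phi_\alpha,\Phi'_\alpha$ be their Hermite or Walsh coefficients. Then $F(\rho)=\sum_\alpha\rho^{|\alpha|}\langle\Phi_\alpha,\Phi'_\alpha\rangle$. By Cauchy–Schwarz and Parseval, $|F|\le2^k$ on the complex unit disc.

The function $\tanh$ maps the strip into this disc, and $|F(\tanh\zeta)|\le1$ for real $\zeta$. The three-lines theorem gives the bound $2^{4k|\operatorname{Im}\zeta|/\pi}$. ∎

*Proof of Theorem 1(b).* Fix $\rho_0\in\mathcal O$ and write $\Sigma_0=\Sigma_{\rho_0}$. Draw $\rho=\rho_0+\Sigma_0^{1/2}h/k$, with $h$ uniform in the ball of radius $\sqrt k$. Set $\hat h=k\Sigma_0^{-1/2}(\hat\rho-\rho_0)$ and $\Delta=\hat h-h$. We claim that
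$$\mathbb E\,e^{it\cdot\Delta}\to0\qquad\text{for every fixed }|t|>w.\tag{7}$$

This expectation is the average of $e^{-it\cdot h}F$ over the ball, where $F=\mathbb E_\rho e^{it\cdot\hat h}$. Slice the ball into segments $h=h_\perp+st/|t|$ with $h_\perp\perp t$. Each segment corresponds to part of a chord as in Lemma 3. Direct substitution gives $d\zeta^2=d\rho^T\Sigma_\rho^{-1}d\rho$ along any chord. Hence, uniformly over the segments, $\zeta(s)$ is holomorphic for complex $|s|\le2\sqrt k$, real for real $s$, and satisfies $\zeta'(s)=(1+o(1))/k$.

For $\operatorname{Im}s\le0$ it follows that
$$|e^{-i|t|s}F|\le e^{-(|t|-w-o(1))|\operatorname{Im}s|}.$$
Replace the segment by the other three sides of a rectangle of depth $\sqrt k$ below it. The integral along these sides is $O(1)$. The average over the ball is therefore $O(k^{-1/2})$, which proves (7).

Ehm, Gneiting and Richards [9] proved that a probability law on $\mathbb R^M$ whose characteristic function vanishes outside the unit ball has second moment at least $4j_M^2$. Take any subsequence on which $\mathbb E|\Delta|^2$ is bounded. It has a weak limit point, whose characteristic function vanishes for $|t|>w$. By lower semicontinuity,
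$$\liminf\mathbb E|\Delta|^2\ge4j_M^2/w^2=c_M^2.$$
Since $\Sigma_\rho\to\Sigma_0$ on the support of the prior, this proves the population statement.

The sample correlation differs from the population correlation by $O(N^{-1/2})=o(1/k)$ in probability. Thus (7) remains true when $\Delta$ is defined using the sample correlation. It also survives conditioning on the sample correlation being within $k^{-1/3}$ of $\rho_0$, an event of probability $1-o(1)$. The same argument now gives (2). ∎

### II. Hiding position from Bob and momentum from Alice

Let $q,p$ be the quadratures of $C$, with $[q,p]=i$.

**Lemma 4.** *For every $\eta>0$ and $K$ there is a unit vector $\psi\in V_A\otimes V_B\otimes V_C$, with finite-dimensional factors and $V_C\subset L^2(\mathbb R)$, such that the following holds. For every random variable $s\in[-1,1]$ taking at most $K$ values, both ensembles*
$$\{e^{-isp}\psi_{BC}e^{isp}\}\quad\text{and}\quad\{e^{isq}\psi_{AC}e^{-isq}\}$$
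*have Holevo information at most $\frac\pi2\operatorname{Var}(s)+\eta$.*

*Proof.* **An entropy bound.** Consider a centered Gaussian state with quadratures satisfying $[q_i,p_j]=iJ_{ij}$, where $J$ is real, symmetric and invertible. Suppose that the $q$'s and the $p$'s have the same covariance matrix $\Gamma$ and zero symmetrized cross-covariance. Displace either the $q$'s or the $p$'s by $sd$, for a fixed vector $d$.

One real linear change of variables, applied to both lists, gives $J=\operatorname{diag}(\varepsilon_j)$ with $\varepsilon_j=\pm1$, and $\Gamma=\operatorname{diag}(\nu_j)$ with $\nu_j\ge\frac12$. The state is then a product of thermal modes. The function
$$G(z)=d^T(\Gamma-zJ)^{-1}d=\sum_j\frac{d_j^2}{\nu_j-\varepsilon_jz}=G^\circ(z)+\frac{\gamma_+}{\frac12-z}+\frac{\gamma_-}{\frac12+z}$$
does not depend on the choice of variables. Here $G^\circ$ collects the modes with $\nu_j>\frac12$. After a rotation among the pure modes of each sign, at most one pure mode of each sign is displaced.

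The thermal entropy $S_{\rm th}(\nu)$ is concave and vanishes at $\frac12$, and
$$S_{\rm th}'(\nu)=\ln\frac{\nu+1/2}{\nu-1/2}=\int_{-1/2}^{1/2}\frac{dz}{\nu\mp z}.$$
We may center $s$. Averaging over $s$ then raises the mean energy of mode $j$ from $\nu_j$ to $\nu_j+d_j^2\operatorname{Var}(s)/2$. Entropy is subadditive, and thermal states maximize it at given energy. The Holevo information therefore satisfies
$$\chi\le\frac{\operatorname{Var}(s)}2\int_{-1/2}^{1/2}G^\circ(z)\,dz+\sum_\pm S_{\rm th}\Big(\frac{1+\gamma_\pm}2\Big).\tag{8}$$

**A duality.** Take finitely many two-mode squeezed vacua, with quadratures $(q_j,p_j;q_j',p_j')$ and variances $\nu_j>\frac12$. Given signs $\varepsilon_j$, flip momenta so that $[q_j,p_j]=i\varepsilon_j$ and $[q'_j,p'_j]=-i\varepsilon_j$. In this convention
$$\langle q_jq'_j\rangle=\langle p_jp'_j\rangle=\sqrt{\nu_j^2-1/4}.$$

Let $A$ consist of the primed modes. Choose real $e_j$ with $\sum_j\varepsilon_je_j^2=1$. Then $q=\sum_je_jq_j$ and $p=\sum_je_jp_j$ define a mode $C$. Let $B$ be its tensor complement within the unprimed modes.

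For the first ensemble $d_j=\varepsilon_je_j$, so
$$G_{BC}(z)=\sum_j\frac{e_j^2}{\nu_j-\varepsilon_jz}.$$
For the second, use the variables of $C$ and the primed variables. Only $p$ is displaced, so $1/G_{AC}$ is a Schur complement:
$$\frac1{G_{AC}(z)}=\sum_je_j^2\Big[\nu_j-\varepsilon_jz-\frac{\nu_j^2-1/4}{\nu_j+\varepsilon_jz}\Big]=\big(\tfrac14-z^2\big)\,G_{BC}(-z).\tag{9}$$
The even self-dual solution of (9) is $(\frac14-z^2)^{-1/2}$, whose integral over $[-\frac12,\frac12]$ is $\pi$. It remains to approximate this solution.

**The choice of modes.** Let $m$ be even. For $1\le j\le m$ let $z_j=\cos\frac{(2j-1)\pi}{2m}$, and set
$$\varepsilon_j=\operatorname{sgn}z_j,\qquad\nu_j=\frac1{2|z_j|},\qquad e_j^2=\frac1{m|z_j|}.$$
These modes contribute zero to $\sum\varepsilon_je_j^2$. Add one more mode with $\varepsilon_0=e_0=1$ and large $\nu_0$.

Write $2|z|=1/\cosh\vartheta$. The $z_j$ are the zeros of the $m$th Chebyshev polynomial, and its logarithmic derivative gives
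$$G_{BC}(z)-\frac1{\nu_0-z}=\frac1m\sum_{j=1}^m\frac1{\frac12-zz_j}=\frac{\tanh m\vartheta}{\sqrt{1/4-z^2}}.$$
The right side has integral at most $\pi$, and its value at $z=\pm\frac12$ is $2m$.

Let $\nu_0\to\infty$ with $m$ fixed. Then $1/G_{BC}$ converges uniformly on a complex neighborhood of $[-\frac12,\frac12]$. By (9), the weights $\gamma_\pm$ of $G_{AC}$ tend to $1/(2m)$, and uniformly on the interval
$$G^\circ_{AC}(z)\to\frac{\coth m\vartheta-\frac1m\coth\vartheta}{\sqrt{1/4-z^2}}\le\frac1{\sqrt{1/4-z^2}}.$$
The inequality follows from $1/x\le\coth x\le1+1/x$. Taking first $m$ and then $\nu_0$ large, (8) bounds both Holevo informations by $\frac\pi2\operatorname{Var}(s)+\eta/2$.

Finally, approximate this Gaussian vector by one with finite-dimensional local supports. The Holevo information of a $K$-element ensemble is uniformly continuous in trace norm, independently of the dimension [16]. A close enough approximation adds at most $\eta/2$. ∎

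### III. The compressed phase oracle

A *coherent* protocol uses only local unitaries and transmissions. Its error is the norm distance from the target vector, including the global phase and the return of all workspace to $|0\rangle$. Errors of successive coherent protocols add.

We need state redistribution [13] with a uniform exponential error bound, so we include the standard decoupling proof.

**Lemma 5.** *Fix $D$ and $\eta>0$. Let $\Psi_{ABCE}$ be pure, of dimension at most $D$, with Alice holding $AC$ and Bob holding $B$. For large $n$, a coherent protocol transfers the $C$ systems of $\Psi^{\otimes n}$ to Bob with error $e^{-\Omega(n)}$, uniformly in $\Psi$. In units of $n/\ln2$, and up to $\pm\eta$, it sends $\frac12I(C;E|B)$ qubits, consumes $\frac12I(C;A)$ ebits, and produces $\frac12I(C;B)$ ebits.*

*Proof.* We use the decoupling inequality [17]. If $\omega_{CF}$ is subnormalized and $C'$ is a tensor factor of $C$ after a Haar-random unitary, then
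$$\mathbb E\,\big\|\omega_{C'F}-\tfrac{I}{|C'|}\otimes\omega_F\big\|_1^2\le\frac{|C'|^2|F|}{|C|}\operatorname{Tr}\omega_{CF}^2.$$

Project onto the typical subspaces of $C^n$, $(BE)^n$ and $A^n$. This changes the state by $e^{-\Omega(n)}$, with constants depending only on $D$ and the typicality slack. The inequality shows that a random factor $C_2$ of the compressed $C^n$, of rate just below $\frac12I(C;A)$, is maximally mixed and decoupled from $(BE)^n$ up to error $e^{-\Omega(n)}$. Symmetrically, a factor $C_1$ of rate just below $\frac12I(C;B)$ is maximally mixed and decoupled from $(AE)^n$. Factors of negative rate are taken to be trivial.

Since $I(C;A)+I(C;B)\le2S(C)$, both factors fit in one decomposition $C_1C_2C_3$. By Markov's inequality one unitary works for both. The rate of $C_3$ is, up to the slack,
$$S(C)-\tfrac12I(C;A)-\tfrac12I(C;B)=\tfrac12I(C;E|B).$$

Bob's halves of $\log_2|C_2|$ shared ebits have nearly the same joint state with $(BE)^n$ as $C_2$ has. By Uhlmann's theorem, a unitary of Alice turns those halves into $C_2$. She then sends $C_3$. The inverse of the first step, with the parties exchanged, moves $C_1$ to Bob and produces $\log_2|C_1|$ ebits. Bob undoes the random unitary and the compression. ∎

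**Lemma 6.** *Fix finite alphabets and $\eta,V>0$. For large $n$ there is a shared state $\Theta_n$ of $O(n)$ qubits with the following property. Let $P$ be a law of $(X,Y)$, and let $a(x),b(y)\in[-1,1]$ satisfy*
$$\mathbb E\operatorname{Var}(a|Y)+\mathbb E\operatorname{Var}(b|X)\le V.$$
*Then a coherent protocol sending at most $n(\pi V+\eta)/\ln2$ qubits implements*
$$|x^n,y^n\rangle\,\Theta_n\mapsto e^{4i\sum_ja(x_j)b(y_j)}|x^n,y^n\rangle\,\Theta_n$$
*with mean-square error $e^{-\Omega(n)}$ under $P^{\otimes n}$. Its schedule and error bound do not depend on $P,a,b$.*

*Proof.* Let $\Theta_n$ consist of $O(n)$ ebits and $n$ copies of the state $\psi$ of Lemma 4, with Alice holding $AC$. Purify each input as $\sum\sqrt{P(x,y)}\,|x,y\rangle_{XY}|x,y\rangle_E$. The squared error on this input is the mean-square error in the statement.

Fix a number $m$ of laps. For given $x,y$, let the point $(\alpha,\beta)$ stand for the vector
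$$e^{-i\alpha a(x)p/\sqrt m}\,e^{i\beta b(y)q/\sqrt m}\,\psi.$$
The party holding $C$ can change its own coordinate locally: $\alpha$ for Alice and $\beta$ for Bob. They follow the path
$$(0,0)\to(1,0)\to\big[(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\big]^m\to(1,0)\to(0,0),$$
handing over $C$ at each of the $4m+2$ intermediate vertices. By the Weyl relation, they recover $\psi$ with the exact phase $\frac{ab}m\oint\alpha\,d\beta=4ab$. Only finitely many displacements occur, so the dimension stays bounded. We perform each handover on all $n$ copies by Lemma 5, with side systems $AX$ and $BY$.

At a vertex, put $\chi_B=I(X;BC|Y)$ and $\chi_A=I(Y;AC|X)$. The first depends only on $\alpha$, and the second only on $\beta$. Since $\psi$ is pure and the displacements act only on $C$,
$$S(C|BY)=\chi_B+S(\psi_A)-S(\psi_B),\qquad S(C|AX)=\chi_A+S(\psi_B)-S(\psi_A).$$
The qubit rate in either direction is half the sum of these, which is Eq. (4). If Lemmas 4 and 5 are used with tolerance $\eta'$, the total rate is at most
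$$(4m+2)\Big(\frac{\pi V}{4m}+O(\eta')\Big).$$

A handover from Alice to Bob consumes ebits at net rate $\frac12[S(C|BY)-S(C|AX)]$. A handover from Bob to Alice consumes the negative of this expression. The two directions use the same multiset of values of $\alpha$, and the same multiset of values of $\beta$. The net consumption therefore cancels, up to $O(m\eta'n)$ ebits. One last message of that size creates or removes the remaining Bell pairs.

Pad each message to its uniform upper bound. Choosing $m$ large and then $\eta'$ small finishes the proof. ∎

### IV. The Grover reflection

Let $\Omega_\ell=2^{-\ell/2}\sum_{i\in\{0,1\}^\ell}|i,i\rangle$, and let $R=2|\Omega_\ell\rangle\langle\Omega_\ell|-I$ on the span of the vectors $|i,i\rangle$. Cheap approximate reflections about this state were used in Ref. [5]. We need an amortized version, in the spirit of amortized equality testing [18].

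**Lemma 7.** *Fix $0<\delta\le1/8$. One coherent protocol applies $R^{\otimes n}$ to $v^{\otimes n}$, with error $e^{-\Omega(n^{1/4})}$, for every unit vector $v$ in this span with $|\langle\Omega_\ell|v\rangle|^2\ge1-\delta$. It sends $O(n\delta\log(1/\delta))+o(n)$ qubits, and it borrows and returns $O(n^{5/4}\ell)$ ebits.*

*Proof.* Use the basis $2^{-\ell/2}\sum_i(-1)^{s\cdot i}|i,i\rangle$, labeled by $s\in\mathbb F_2^\ell$. Then $R^{\otimes n}$ multiplies the label $(s_1,\dots,s_n)$ by $(-1)^{|S|}$, where $S=\{j:s_j\ne0\}$. In $v^{\otimes n}$ we have $|S|\le2\delta n$, except with probability $e^{-\Omega(n)}$.

Every parity of the label is the eigenvalue of a product of local bit flips. Both parties can learn it coherently with $O(1)$ qubits, by passing a control qubit. It thus suffices to find $S$ with few parity queries.

Use rounds $t=0,\dots,\lceil n^{1/4}\rceil$, and put $d_t=\max\{2\delta n(2/3)^t,\sqrt n\}$. In round $t$, take fresh shared random vectors $r_j\in\mathbb F_2^\ell$. Define the bit $h_j=r_j\cdot s_j$ if $j$ has not yet been found, and $h_j=0$ otherwise.

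If at most $d_t$ elements of $S$ remain, then $h$ has weight at most $d_t$. By the Gilbert–Varshamov bound, $O(d_t\log(en/d_t))$ parities determine it. Declare its support found.

Each remaining element is found independently with probability $\frac12$. So at most $d_{t+1}$ remain, except with probability $e^{-\Omega(\sqrt n)}$. After the last round none remains, except with additional probability $n2^{-n^{1/4}}$. The number of queries is $O(n\delta\log(1/\delta))+O(n^{3/4}\log n)$.

Run this procedure coherently, with the borrowed ebits as randomness. Apply $(-1)^{|S|}$ and run it backward. The squared error is at most four times the failure probability. ∎

### V. The estimation protocol

*Proof of Theorem 1(a).* Fix a small $\eta>0$. We prove (1) with an additional error $O(\eta)$, whose constant depends only on $M$. Letting $\eta\to0$ slowly then gives the theorem. After $\eta$ we fix a rounding grid, and then a small $\theta>0$, all independent of $k$.

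**Step 1: finite alphabets.** Normalize $\mathbf y$ and put $r=1-\eta$. Append a zero row to $Q$, and replace $\mathbf y$ by $(r\mathbf y,\sqrt{1-r^2})$. This replaces $\rho$ by $r\rho$, and dividing the final estimate by $r$ changes (1) by $O(\eta)$. We may therefore assume $|\rho|\le r$.

For a standard Gaussian vector $g$, let the *letters* $X$ and $Y$ be $Q^Tg$ and $\mathbf y\cdot g$, rounded coordinatewise to a finite grid. Their law $P_\rho$ depends only on $\rho$, and is smooth and strictly positive on $|\rho|\le r$.

As the grid becomes finer and wider, the rounding errors tend to zero in $L^4$. The second moments of the letters thus tend uniformly to their Gaussian values. The Jacobian of $\mu(\rho)=\mathbb E_\rho XY$ also tends uniformly to $I$. Indeed, its difference from $I$ is the expectation of the rounding error of $XY$ times the Gaussian score, and the score is bounded in $L^2$ on $|\rho|\le r$. For a fine grid, $\rho\mapsto P_\rho$ is consequently bi-Lipschitz.

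The vectors $g$ that yield a given pair of letters form an intersection of at most $2M+2$ half-spaces. By the Vapnik–Chervonenkis theorem, there is a fixed list of $\operatorname{poly}(N,k)$ vectors on which, for all data, the letter frequencies are within $k^{-3}$ of $P_\rho$.

Alice sends an $O(\log N+\log k)$-bit seed that selects $2^\ell=\Theta(k^9)$ pairwise independent entries of the list. These give letters $(x_i,y_i)$ with empirical law $P$. By Chebyshev's inequality, $P=P_\rho+O(k^{-3})$, except with probability $O(k^{-3})$.

**Step 2: a rough estimate.** Each entry of $P$ is a normalized inner product of two bit strings. Estimate it to within $k^{-3/4}$ by the protocol of Ref. [2], taking the median of $O(\log k)$ runs. This costs $O(k^{3/4}\log^2k)$ qubits. Fitting $P_{\rho_0}$ to these estimates gives both parties a point $|\rho_0|\le r$ with
$$|\rho-\rho_0|=O(k^{-3/4}),$$
except with probability $O(k^{-3})$. Our final estimate is bounded, so the failures in Steps 1 and 2 do not affect (1). Write $\Sigma_0=\Sigma_{\rho_0}$.

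**Step 3: the weak Grover operator.** For small $\tau\in\mathbb R^M$ put
$$H=\sum_i(\tau\cdot x_i)\,y_i\,|i,i\rangle\langle i,i|,\qquad U=Re^{iH}.$$
Let $\varphi=\varphi(P,\tau)$ be the solution near zero of
$$\mathbb E_P\tan\frac{(\tau\cdot X)Y-\varphi}2=0.$$
It is smooth, with $\varphi(P,0)=0$ and $\nabla_\tau\varphi(P,0)=\mathbb E_PXY$. Substitution shows that $v\propto(e^{iH}+e^{i\varphi})^{-1}\Omega_\ell$ satisfies $Uv=e^{i\varphi}v$; compare Ref. [10]. All other eigenvalues of $U$ are within $O(|\tau|)$ of $-1$.

We have $\|v-\Omega_\ell\|=O(|\tau|)$. The law $P^\tau$ of the letters in the state $v$ is proportional to $P(x,y)\sec^2\frac{(\tau\cdot x)y-\varphi}2$.

The map $\tau\mapsto\nabla_\rho\varphi(P_\rho,\tau)|_{\rho_0}$ vanishes at $0$, where its derivative is $\mu'(\rho_0)^T$. By the inverse function theorem, for small $\theta$ and each $|u|\le1$ there is a $\tau_u$ with
$$\nabla_\rho\varphi(P_\rho,\tau_u)\big|_{\rho_0}=\theta\,\Sigma_0^{-1/2}u,\qquad\tau_u=\theta\,\mu'(\rho_0)^{-T}\Sigma_0^{-1/2}u+O(\theta^2).\tag{10}$$

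**Step 4: applying $U$ to many copies.** Let $n=\lceil\sqrt k\rceil$ and $\tau=\tau_u$. Define
$$a(x)=\frac{\sqrt{1-|\rho_0|^2}}{2\sqrt\theta}\,\tau\cdot x,\qquad b(y)=\frac{\sqrt\theta}{2\sqrt{1-|\rho_0|^2}}\,y,$$
so that $4ab=(\tau\cdot x)y$, and $|a|,|b|\le1$ for small $\theta$.

Bound the conditional variances by predicting $\tau\cdot X$ with $(\tau\cdot\rho_0)Y$, and $Y$ with $\rho_0\cdot X$. For unrounded Gaussians, the resulting bounds for $a$ and $b$ are $\tau^T\Sigma_0\tau/(4\theta)$ and $\theta/4$. By (10), for a fine grid and small $\theta$, the law $P_{\rho_0}^\tau$ therefore satisfies the hypothesis of Lemma 6 with $V=(1+\eta)\theta/2$, for all $u$ and $\rho_0$.

To apply $(e^{iH})^{\otimes n}$ to $v^{\otimes n}$, the parties write their letters into local registers, run Lemma 6 with tolerance $\eta\theta$, and erase the letters. The true letter law is $P^\tau$, and
$$(P^\tau)^{\otimes n}\le\big(1+O(k^{-3/4})\big)^n(P_{\rho_0}^\tau)^{\otimes n}\le2(P_{\rho_0}^\tau)^{\otimes n}.$$
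The error is thus still $e^{-\Omega(n)}$.

They then apply $R^{\otimes n}$ by Lemma 7 with $\delta=O(\theta^2)$. For small $\theta$ this costs at most $\eta\theta n$ qubits. One application of $U^{\otimes n}$ therefore costs at most $(1+O(\eta))\pi\theta n/(2\ln2)$ qubits. A budget of $(1-\eta)k$ qubits allows $L$ applications, where
$$T:=nL\theta=(1+O(\eta))\,wk/2.\tag{11}$$
Their total error is $e^{-\Omega(k^{1/8})}$. The shared states in Lemmas 6 and 7 are returned after each use. They are distributed once, at a cost of $o(k)$ qubits.

It remains to supply $v^{\otimes n}$ coherently. Start with $2n$ copies of $\Omega_\ell$. On each, run $\lceil\log^2k\rceil$ unmeasured Hadamard tests of $U$, without compression, at $O(\ell)$ qubits per test. The majority outcome separates $v$ from the eigenvalues near $-1$ with error $k^{-\omega(1)}$. At least $n$ copies are flagged as $v$, except with exponentially small probability. Swap the first $n$ flagged copies into the working registers, apply $U^{\otimes n}$ a total of $L$ times, and reverse the preparation. This adds $O(n\log^3k)=o(k)$ qubits.

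The whole procedure restores every register and multiplies the state by $e^{inL\varphi(P,\tau_u)}$, with error $k^{-\omega(1)}$. Its schedule and initial state do not depend on $u$ or $\rho_0$. It can therefore be controlled by a superposition of values of $u$.

**Step 5: readout.** The lowest Dirichlet eigenvalue of the unit ball is $j_M^2$. Choose a smooth real radial function $f$, supported in that ball, with $\int f^2=1$ and $j_M^2\le\int|\nabla f|^2\le j_M^2+\eta$.

Put $D=\lceil k^{0.3}\rceil$. Alice prepares the normalized state proportional to $\sum_{u\in\mathbb Z^M/D}f(u)|u\rangle|u\rangle$ and sends the second register, of $O(\log k)$ qubits, to Bob. They run Step 4 controlled by $u$. Bob returns his register. Alice erases it and removes the known phase $nL\varphi(P_{\rho_0},\tau_u)$.

By (10) and Taylor's theorem, her state is within $O(k|\rho-\rho_0|^2+k^{-2})=O(k^{-1/2})$ of the normalization of
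$$\sum_uf(u)e^{iu\cdot\xi}|u\rangle,\qquad\xi=T\,\Sigma_0^{-1/2}(\rho-\rho_0)=O(k^{1/4}).$$
She makes the Fourier measurement with outcomes $\hat\xi\in[-\pi D,\pi D]^M$ and outputs
$$\hat\rho=\rho_0+\Sigma_0^{1/2}\hat\xi/T.$$

For the ideal state, Poisson summation shows that the outcome amplitude is proportional to $\sum_{m\in\mathbb Z^M}\hat f(\hat\xi-\xi+2\pi Dm)$. The function $\hat f$ decays rapidly, and $|\xi|=o(D)$. Hence $\hat\xi-\xi$ converges uniformly, in law and in second moments, to the density $|\hat f|^2/(2\pi)^M$. This density has second-moment matrix $\frac1M\big(\int|\nabla f|^2\big)I$.

Since $|\hat\xi-\xi|=O(D)$, passing from the ideal state to the actual one changes the root-mean-square error in any direction by $O(Dk^{-1/2})=o(1)$. With (11) we obtain
$$k^2\,\mathbb E(\hat\rho-\rho)(\hat\rho-\rho)^T=\frac{4j_M^2}{w^2M}\Sigma_\rho+O(\eta)+o(1).$$
The total communication is at most $(1-\eta)k+o(k)\le k$, and $2j_M/w=c_M$. ∎

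*Proof of Corollary 2.* For the upper bound, choose the smooth function $f$ in Step 5 to nearly attain $\Lambda(c)$, with $c$ slightly larger than $\Lambda^{-1}(\beta)$. Since $\Sigma_0\le1$, it suffices that $T\epsilon\ge(1+O(\eta))c$. Equation (11) then gives (5).

For the lower bound, pass to a subsequence with $k\epsilon\to b<\infty$, padding the protocols so that $b>0$. Use the prior of Section I with $\rho_0=0$, and take a vague limit point of the laws of $\Delta$. It has total mass at most one, and it gives mass at least $\beta$ to $[-b,b]$.

By (7) and dominated convergence, its Fourier transform vanishes outside $[-w,w]$. By the Boas–Kac theorem [19], such a measure has a density $|\hat f|^2$ with $f$ supported in $[-w/2,w/2]$. Thus $\beta\le\Lambda(wb/2)$, which is the lower bound in (5). ∎
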